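# Positive one-lag closures of arbitrary order for dynamics driven by bounded Markov noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability density function (PDF) of a system driven by colored noise generally obeys no closed equation, and Pawula's theorem prevents differential closures of high order from preserving positivity. We show that positivity and high order become compatible once the closure is allowed one time lag. The noise is a bounded, centered function of a uniformly ergodic Markov process, with nondegenerate diffusivity and correlation time $\tau$, in the white-noise scaling. For every $p$, we assign positive weights to finitely many realizations of the noise over a lag of order $p^2\tau$. The resulting Markov chain lives on the original phase space and reproduces the single-time PDF with $L^1$ error $O(\tau^p)$. This holds on finite time intervals, after an initial layer, for smooth initial densities and smooth systems whose limiting Fokker-Planck equation preserves smoothness and decay. The weights do not depend on the system. The lag is optimal up to a constant factor: for every such noise and all large $p$, some linear system admits no positive linear one-lag closure of order $p$ with lag below $cp^2\tau$. The construction applies to the FitzHugh-Nagumo neuron driven by sine-Wiener noise.

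## 1. Introduction

Channel and synaptic fluctuations have finite amplitude and finite correlation time. Neuron models that respect both properties are random ordinary differential equations (RODEs) with bounded colored noise, such as the FitzHugh-Nagumo (FHN) neuron with sine-Wiener (SW) noise. The joint PDF of the neuron and the noise source obeys an exact equation, at the price of extra dimensions. The method of distributions seeks an equation for the PDF of the neuron alone, which requires a closure.

Maltba, Zhao and Tartakovsky [1] derived large-eddy-diffusivity closures for this problem and learned others from data. They limited their dictionary to second derivatives because of Pawula's theorem [2], which says that a differential generator of higher order cannot preserve positivity. The difficulty already appears among second derivatives: their semi-local equation for the FHN neuron has a diffusion matrix with determinant $-D_4^2/4$, where $D_4$ is the coefficient of the mixed derivative. This raises the question of how accurate a closure can be if it must return a probability density and may not enlarge the phase space.

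Existing methods give either positivity or high order. Diffusion approximations are positive but capture only the leading order in $\tau$ [3, 4]. Cumulant, singular-perturbation and Edgeworth expansions reach higher orders without guaranteeing positivity [5, 6, 7]. Nonlinear Fokker-Planck closures have been developed for Gaussian noise [8]. Closest in aim are the surrogate models of Wouters and Gottwald [9], which match Edgeworth coefficients using auxiliary fast variables and are assessed numerically. The same divide exists for open quantum systems, where exponentially accurate master equations need not be positive [10] and temporal coarse graining restores positivity at the Born-Markov level [11]. A finite sampling lag is also a familiar device in the Markov modeling of data [12], and a finite-lag chain for linear stochastic differential equations appears in [13].

We prove that one lag of order $p^2\tau$ gives a positive closure of any order $p$, and that no shorter order of lag works for all systems. To our knowledge, neither the existence of such closures nor the quadratic law was known. The use of weighted paths that match iterated integrals comes from the cubature of Lyons and Victoir [14]. There the quantity to be matched is an expectation, so positive weights exist by convexity. Here it is a quotient of two expectations, and positive weights can fail to exist. The main new step is a Bernstein inequality for nonnegative polynomial functionals of the noise. We also use Nagaev's spectral method [15] and the idea of detecting memory through growth of the $L^1$ distance [16].

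Section 2 states the results, and Section 3 describes the construction. SW noise and the FHN neuron are treated in Section 4. Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. Method of Distributions

Consider the RODE in $\mathbb R^N$
$$
\frac{d\mathbf x}{dt}=\mathbf v_0(\mathbf x)+\frac1{\sqrt\tau}\sum_{i=1}^d\mathbf v_i(\mathbf x)\,\xi_i(t/\tau),\qquad 0\le t\le T_f,\quad 0<\tau\le1. \tag{1}
$$
The initial state is independent of the noise and has PDF $f_0$. We write $f(t)$ for the PDF of $\mathbf x(t)$, a function of the phase variable $\mathbf X$, and extend the map $f_0\mapsto f(t)$ linearly. The factor $\tau^{-1/2}$ keeps the diffusivity fixed as $\tau\to0$.

**Assumption (N).** We have $\xi_i(s)=\xi_i(\theta(s))$, where $\theta$ is a right-continuous, time-homogeneous Markov process on a Polish space, with any initial law $\nu$. Its transition kernels $P_s$ and invariant law $\pi$ satisfy
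$$\sup_\theta\|P_s(\theta,\cdot)-\pi\|_{TV}\le Ce^{-cs}.$$
The functions $\xi_i$ are measurable, $|\xi_i|\le1$ and $\pi(\xi_i)=0$. With $\Gamma_{ij}=\int_0^\infty\mathbb E_\pi[\xi_i(0)\xi_j(s)]\,ds$, the matrix $\Sigma=\Gamma+\Gamma^\top$ is positive definite.

**Assumption (S).** The fields $\mathbf v_i$ are smooth, with polynomially bounded derivatives of all orders, and bounded inputs cause no blow-up in forward time. There is a Fréchet space $\mathcal X$, continuously embedded in the Schwartz space, on which the operators $V_ig=-\nabla\cdot(\mathbf v_ig)$ are continuous and on which the Fokker-Planck operator
$$\mathsf L=V_0+\sum_{i,j\ge1}\Gamma_{ij}V_jV_i$$
generates a strongly continuous semigroup.

No ellipticity is required. Appendix C verifies (S) for the FHN neuron. It also verifies (S), with $\mathcal X$ the Schwartz space, whenever $\nabla\mathbf v_0,\mathbf v_1,\dots,\mathbf v_d$ are bounded together with all their derivatives.

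### 2.1. Lagged closure

For a path $\gamma:[0,K]\to[-1,1]^d$, let $\Phi_\gamma$ be the map $\mathbf x(0)\mapsto\mathbf x(K\tau)$ obtained from (1) with $\gamma$ in place of $\xi$. Let $\Phi_{\gamma\#}$ be the corresponding push-forward of densities. The closure is
$$
\tilde f(t+K\tau)=\sum_{j=1}^Jw_j\,\Phi_{\gamma_j\#}\tilde f(t),\qquad t\ge K\tau,\qquad w_j\ge0,\quad\sum_jw_j=1. \tag{2}
$$
It is started by a formula of the same kind,
$$
\tilde f(K'\tau)=\sum_{j=1}^Jw'_j\,\Phi_{\gamma'_j\#}f_0,\qquad K\le K'<2K, \tag{3}
$$
where the probability weights $w_j'$ and the paths $\gamma'_j$ on $[0,K']$ depend on $K'$. Thus $\tilde f(t)$ is a PDF for every $\tau$.

**Theorem 1.** *Assume (N). There are constants $\Lambda,c>0$, depending only on the noise, with the following property. For every integer $p\ge1$ and every $K\ge\Lambda p^2$, one can choose weights and noise realizations in (2) and (3), with $J\le(d+1)^{2p+1}$, such that every system satisfying (S) obeys*
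$$
\|f(t)-\tilde f(t)\|_{L^1}\le\big(\tau^p+e^{-ct/\tau}\big)\,|f_0|_*,\qquad f_0\in\mathcal X,\quad K\tau\le t\le T_f. \tag{4}
$$
*Here $|\cdot|_*$ is a continuous seminorm on $\mathcal X$ that does not depend on $\tau$ or $t$. The weights and realizations do not depend on $\tau$, $T_f$, $N$, the fields $\mathbf v_i$ or $f_0$.*

**Remark 2.1.** The paths are realizations of the noise itself. Hence (2) preserves every region of phase space that is invariant under all inputs with the amplitude of the noise.

### 2.2. Minimal lag

A *positive closure with lag $K$ and order $p$* consists, for all small $\tau$, of linear maps $f_0\mapsto\tilde f(t)$ defined at the times $t\in K\tau\mathbb N\cap[T_f/2,T_f]$, such that
$$
\tilde f(t+K\tau)=\mathcal P_t\tilde f(t),\qquad\|f(t)-\tilde f(t)\|_{L^1}\le\tau^p|f_0|_* .
$$
Here $|\cdot|_*$ is a fixed continuous seminorm on $\mathcal X$. The $\mathcal P_t$ are arbitrary positive, mass-preserving linear operators on $L^1$. They may depend on $t$, $\tau$ and the system, but not on $f_0$.

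The obstruction to short lags comes from the linear chain
$$
\dot x_1=\tau^{-1/2}\xi_1(t/\tau),\qquad\dot x_j=x_{j-1},\quad2\le j\le m, \tag{5}
$$
which satisfies (S) on the Schwartz space. Put $C_\xi(s)=\mathbb E_\pi[\xi_1(0)\xi_1(s)]$.

**Theorem 2.** *Assume (N).*

*(i) There are $c_0,p_0>0$ such that, for $p\ge p_0$ and $0<K<c_0p^2$, some chain (5) with $m\le p/2$ has no positive closure with lag $K$ and order $p$.*

*(ii) Suppose that $C_\xi(s)=C_\xi(0)e^{-s}$ and $0<K<\tfrac12m\sqrt{m^2-1}$. Then (5) has no positive closure with lag $K$ and order greater than $2m-1$.*

Together, the theorems show that the least lag at which order $p$ is attainable for all systems satisfying (S) is $\Theta(p^2)$ correlation times as $p\to\infty$. This holds for every noise satisfying (N).

## 3. Construction of the Closure

The construction does not involve the system. Let $\mathcal A$ be the algebra of real formal series $a=\sum_wa_ww$ in noncommuting letters $e_0,\dots,e_d$. The letter $e_0$ has degree 2 and the others have degree 1. We write $|w|$ for the degree of a word, $a^{[n]}$ for truncation at degree $n$, and
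$$\|a\|_\rho=\sum_w|a_w|\rho^{|w|}.$$
The same notation is used when the coefficients are bounded functions, signed measures or bounded kernels in $\theta$, with their supremum, total variation or operator norms.

Let $\mathcal I$ be the ideal of series that vanish when $e_1,\dots,e_d$ are set to zero. Let $\partial$ be the derivation with $\partial e_0=1$ and $\partial e_i=0$ for $i\ge1$. The signature $S_s(\gamma)$, which is the series of iterated integrals of $\gamma$ and time, solves
$$
\frac{dS_s}{ds}=S_s\Big(e_0+\sum_{i=1}^d\gamma_i(s)e_i\Big),\qquad S_0=1.
$$
It satisfies $\partial S_s=sS_s$. We omit the argument when $\gamma=\xi$.

### 3.1. Slow generator

For $\lambda\in\mathbb R^d$, define the kernel
$$
\mathsf T_\lambda(s)(\theta,B)=\mathbb E_\theta\Big[S_s\,e^{\int_0^s\lambda\cdot\xi}\,\mathbf 1_B(\theta(s))\Big].
$$
We drop the subscript when $\lambda=0$.

**Lemma 3.** *Assume (N). There are $\rho_0,\lambda_0,c,C>0$ such that, for $|\lambda|\le\lambda_0$,*
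$$
\mathsf T_\lambda(s)=r_\lambda e^{s\mathcal L_\lambda}l_\lambda+R_\lambda(s),\qquad l_\lambda\mathsf T_\lambda(s)=e^{s\mathcal L_\lambda}l_\lambda,\qquad l_\lambda r_\lambda=l_\lambda\mathbf 1=1. \tag{6}
$$
*Here $\mathcal L_\lambda\in\mathcal A$, the coefficients of $r_\lambda$ are functions, and those of $l_\lambda$ are measures. These three series have $\|\cdot\|_{\rho_0}$-norm at most $C$, and $\|R_\lambda(s)\|_{\rho_0}\le Ce^{-cs}$. Put $A=\nu r$ and $u_i=l\xi_ir$. Then:*

*(a) $A$ has constant term 1, and $\|A^{-1}\|_{\rho_0}\le C$.*

*(b) $\mathcal L_\lambda=\mathcal L+\kappa(\lambda)+W_\lambda$, with a scalar $|\kappa(\lambda)|\le C|\lambda|^2$ and $\|W_\lambda\|_{\rho_0}\le C|\lambda|$. The series $\mathcal L-e_0$, $u_i$ and $W_\lambda$ lie in $\mathcal I$.*

*(c) Up to terms of higher degree, $\mathcal L=e_0+\sum\Gamma_{ij}e_ie_j$ and $u_i=\sum_j\Sigma_{ij}e_j$.*

*(d) $\partial\mathcal L=1$ and $\partial A=0$.*

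The series $\mathcal L$ is the cumulant generator of [5], and $A$ accounts for the initial layer.

### 3.2. Positive weights

The lemma gives $\mathbb ES_s=Ae^{s\mathcal L}+O(e^{-cs})$. Hence the propagator over a lag $K$ is, coefficient by coefficient,
$$
e^{K\mathcal L}=\lim_{s\to\infty}(\mathbb ES_s)^{-1}\,\mathbb ES_{s+K}. \tag{7}
$$
The next theorem says that this quotient is again an average, up to degree of order $\sqrt K$.

**Theorem 4.** *Assume (N). There is $\Lambda_0$ such that the following holds for all $n\ge1$, all $K\ge\Lambda_0n^2$ and every set $\Omega_0$ of noise paths of probability one. Both $(e^{K\mathcal L})^{[n]}$ and $(Ae^{K\mathcal L})^{[n]}$ lie in the relative interior of the convex hull of $\{S_K(\gamma)^{[n]}:\gamma\in\Omega_0\}$.*

For Theorem 1 we take $n=2p+1$ and choose probability weights and realizations with
$$
\sum_jw_jS_K(\gamma_j)^{[n]}=(e^{K\mathcal L})^{[n]},\qquad\sum_jw'_jS_{K'}(\gamma'_j)^{[n]}=(Ae^{K'\mathcal L})^{[n]}. \tag{8}
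$$

**Remark 3.1.** Once the right-hand sides of (8) are known, the closure can be built from Monte Carlo runs of the noise alone, as in [17]. A relative interior point of the convex hull of the support is surrounded by finitely many support points, and remains so after small perturbations of them within the support. Almost surely, therefore, each system in (8) becomes a feasible linear program after finitely many independent runs.

## 4. Applications

### 4.1. Sine-Wiener noise

SW noise corresponds to $\theta=\sqrt2\,W$ modulo $2\pi$ and $\xi=\sin\theta$, with $W$ a standard Wiener process. Assumption (N) holds with $C_\xi(s)=e^{-s}/2$. The first terms of the generator are
$$
\mathcal L=e_0+\tfrac12e_1^2-\tfrac12[e_0,e_1]e_1-\tfrac7{32}e_1^4+\cdots.
$$
The commutator is the source of the mixed derivative in the semi-local closure of [1]. The next coefficient comes from the Mathieu eigenvalue $\kappa(\lambda)=\lambda^2/2-7\lambda^4/32+\cdots$. It gives a fourth derivative at the same order in $\tau$, which Pawula's theorem excludes from a positive generator. Closure (2) with $p\ge2$ retains both terms.

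Reweighting is essential. Restarting stationary SW noise at every step would give its integral a variance $K-1+e^{-K}$ per step instead of $K$, so even the limiting diffusivity would be wrong.

A linear Fokker-Planck or master equation with positive, mass-preserving solution operators defines a closure for every lag. Theorem 2(ii), with $m=2$ and $K<\sqrt3$, shows that no such equation has order above three for the two-dimensional chain with SW noise. This remains true if the equation has jumps or time-dependent coefficients.

### 4.2. Stochastic FHN model

For the FHN neuron with channel noise,
$$
\mathbf v_0=\big(X_1-X_1^3/3-X_2+I,\ a_0(X_1+a_1-a_2X_2)\big)^\top,\qquad\mathbf v_1=(0,\sigma)^\top, \tag{9}
$$
with $a_0,a_2>0$. By Appendix C, assumption (S) holds on a space containing any prescribed nondegenerate Gaussian density. For SW noise and such an initial density, Theorem 1 therefore gives a positive closure of every order on the plane $(X_1,X_2)$. Since (4) is an $L^1$ bound, it controls the marginals and all threshold probabilities $\mathbb P[x_1(t)>X]$ to the same order.

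## 5. Conclusions

For bounded, uniformly ergodic Markov noise with nondegenerate diffusivity, positivity places no limit on the order of a closure that is allowed one time lag. Order $p$ costs a lag of $\Theta(p^2)$ correlation times in the worst case over systems, and one set of weighted realizations serves all systems satisfying (S).

The results concern single-time PDFs on finite intervals. They do not cover unbounded noise, threshold resetting or singular drifts. The seminorm in (4) depends on $p$, and our bound on the number of realizations is exponential in $p$. The lower bound uses systems whose dimension grows with $p$, so a particular neuron model may allow a shorter lag. It also leaves open the performance of closures with several lags.

## Appendix A. Derivation of the Lagged Closure

In A.1–A.4, the positive constants $c$ and $C$ depend only on the noise and may change from line to line.

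### A.1. Proof of Lemma 3

We work in the complex Banach algebra of kernel-valued series with norm $\|\cdot\|_{\rho_0}$, and allow complex $\lambda$. By the Markov property, $\mathsf T_\lambda(s)$ is a semigroup. Since the noise is bounded,
$$\|\mathsf T_\lambda(s)-P_s\|_{\rho_0}\le C(\rho_0+\lambda_0),\qquad 0\le s\le1.$$

By (N), $P_1-\mathbf 1\pi$ has spectral radius less than one. For small $\rho_0$ and $\lambda_0$, let $\mathsf P$ be the Riesz projection of $\mathsf T_\lambda(1)$ for a small circle around 1. It is analytic in $\lambda$, lies within $C(\rho_0+\lambda_0)$ of $\mathbf 1\pi$, and commutes with the semigroup. The resolvent integral over a fixed circle of radius less than one shows that $R_\lambda(s)=\mathsf T_\lambda(s)(1-\mathsf P)$ decays exponentially, uniformly in $\lambda$.

Set $r_\lambda=\mathsf P\mathbf 1$ and $l_\lambda=(\pi\mathsf P\mathbf 1)^{-1}\pi\mathsf P$. Then $l_\lambda r_\lambda=l_\lambda\mathbf 1=1$. The element $\mathsf P-r_\lambda l_\lambda$ is an idempotent of norm less than one, so it vanishes. Consequently $l_\lambda\mathsf T_\lambda(s)r_\lambda$ is a semigroup, and it stays near 1 for $s\le1$. Its logarithm is bounded and additive there, hence equals $s\mathcal L_\lambda$. This proves (6). It also proves (a), since $r$ is close to its constant term $\mathbf 1$.

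Setting $e_1=\dots=e_d=0$ turns $\mathsf T_\lambda(s)$ into $e^{se_0}$ times the Feynman-Kac semigroup with potential $\lambda\cdot\xi$. The series $r_\lambda$ and $l_\lambda$ become its leading eigenvectors. Thus $\mathcal L_\lambda$ becomes $e_0+\kappa(\lambda)$, where $e^{s\kappa(\lambda)}$ is the leading eigenvalue, and $u_i$ becomes $\pi(\xi_i)=0$. Since $\kappa(0)=0$ and $\nabla\kappa(0)=\pi(\xi)=0$, analyticity gives (b).

The series $\mathcal L$ has no constant term, so each coefficient of $e^{\pm s\mathcal L}$ is a polynomial in $s$. Hence, coefficient by coefficient as $s\to\infty$,
$$
\mathbb E_\pi S_s=(\pi r)e^{s\mathcal L}+o(1),\qquad\mathbb E_\pi[S_{2s}\xi_i(s)]=(\pi r)e^{s\mathcal L}u_ie^{s\mathcal L}+o(1).
$$
In the first expectation, the coefficients of $e_i$ and $e_ie_j$, for $i,j\ge1$, are $0$ and $s\Gamma_{ij}+O(1)$. In the second, the coefficient of $e_j$ tends to $\Sigma_{ij}$. This gives (c).

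The same polynomial growth gives (7) and $A=\lim(\mathbb ES_s)e^{-s\mathcal L}$. Applying $\partial$ to (7) and using $\partial S_s=sS_s$ yields $\partial e^{K\mathcal L}=Ke^{K\mathcal L}$. Thus $\partial\mathcal L=1$, and then $\partial A=0$. ∎

### A.2. Change of letters

By Lemma 3(c) and the invertibility of $\Sigma$, every $a\in\mathcal A$ has a unique expansion $\sum a'_ww$ in the new letters $\mathcal L,u_1,\dots,u_d$, of degrees $2,1,\dots,1$. The ideal of terms of degree above $n$ is the same in both alphabets. If $a\in\mathcal I$, then every word in its new expansion contains some $u_i$, by Lemma 3(b). Put $\|a\|'_\beta=\sum|a'_w|\beta^{|w|}$.

**Lemma 5.** *There are $C_0,\beta_0>0$, with $C_0\beta_0\le\rho_0$ and $\beta_0\le1$, such that $\|a\|'_\beta\le\|a\|_{C_0\beta}$ for $\beta\le\beta_0$. In particular, $\|a\|'_\beta\le C\beta\|a\|_{\rho_0}$ if $a$ has no constant term.*

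*Proof.* Write Lemma 3(c) as
$$
e_i=(\Sigma^{-1}u)_i+G_i(e),\qquad e_0=\mathcal L-\sum\Gamma_{ij}e_ie_j+G_0(e),
$$
where $\|G_i\|_\rho\le C\rho^2$ and $\|G_0\|_\rho\le C\rho^3$ for $\rho\le\rho_0$. Start from zero and apply the two formulas alternately. This determines the new expansions of the old letters degree by degree.

Suppose the current approximations satisfy $\|e_i\|'_\beta\le C_1\beta$ for $i\ge1$ and $\|e_0\|'_\beta\le(C_0\beta)^2$, where $C_1\le C_0$. The two updates are bounded by
$$C\beta+C(C_0\beta)^2\qquad\text{and}\qquad\beta^2+CC_1^2\beta^2+C(C_0\beta)^3.$$
The assumed bounds therefore persist if we choose $C_1$ large, then $C_0$ large, then $\beta_0$ small. They pass to the limit, and submultiplicativity gives the result. ∎

### A.3. A Bernstein inequality

Fix $n\ge1$ and $K>0$, and put $H=K/n^2$. Call a linear functional $\ell$ on $\mathcal A$ *admissible* if it depends only on $a^{[n]}$, if $\ell(a\mathcal L)=0$ for all $a$, and if
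$$Q:=\ell(A^{-1}S_K)\ge0\quad\text{almost surely.}$$
On the simplex $0\le t_1\le\dots\le t_k\le K$, define
$$
F_{i_1\dots i_k}(t)=\ell\big(e^{t_1\mathcal L}u_{i_1}e^{(t_2-t_1)\mathcal L}u_{i_2}\cdots e^{(t_k-t_{k-1})\mathcal L}u_{i_k}\big).
$$
These are polynomials of degree at most $n$, and they vanish for $k>n$. Let $M_k$ be the maximum of their moduli over the simplex and the indices.

**Proposition 6.** *For each $\beta\in(0,\beta_0]$ there is $H_0(\beta)\ge4/\beta^2$, independent of $n$, such that for $H\ge H_0(\beta)$ every admissible $\ell$ satisfies*
$$
M_k\le\frac{\beta^k}{\sqrt{k!}}\,\ell(1),\qquad k\ge1. \tag{A.1}
$$

The proof uses two lemmas.

**Lemma 7.** *Suppose that $\ell$ is admissible, $\ell(1)=1$, (A.1) holds and $H\ge4/\beta^2$. Let $g_i\ge0$ with $\sum g_i\le K$. If at least $m$ of the series $a_0,\dots,a_j$ lie in $\mathcal I$, then*
$$
\big|\ell(a_0e^{g_1\mathcal L}a_1\cdots e^{g_j\mathcal L}a_j)\big|\le\frac1{\sqrt{m!}}\prod_i\|a_i\|'_\beta. \tag{A.2}
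$$

*Proof.* Markov's inequality states that $|P'|\le2n^2\sup|P|$ on $[0,1]$ when $\deg P\le n$ [18]. Regard $F$ as a polynomial in the gaps $t_i-t_{i-1}$, with $t_0=0$. These range over the simplex whose vertices are the origin and $K$ times the unit vectors. Apply Markov's inequality on the segments from a given point to the origin and to the $i$th vertex, and subtract. A gap derivative thus multiplies the supremum by at most $4n^2/K\le\beta^2$. This estimate can be iterated.

Expand each $a_i$ in the new letters. A resulting term contains $k\ge m$ letters $u$. Each letter $\mathcal L$ before the last $u$ acts as a gap derivative. A letter $\mathcal L$ with no $u$ after it gives zero, and trailing exponentials can be dropped. Now use (A.1) and $k!\ge m!$, and sum over the terms. ∎

**Lemma 8.** *Let $\deg P\le n$, $|P|\le|P(0)|$ on $[0,1]$, and $1\le k\le n$. Then $|P(s)|\ge e^{-C_2k}|P(0)|$ for some $s\in[k^2/(2n^2),k^2/n^2]$, where $C_2$ is an absolute constant.*

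*Proof.* Normalize $|P(0)|=1$. The Bernstein-Walsh bound for $[0,1]$ gives $|P(z)|\le e^{2n\sqrt{|z|}}$ [19]. Hence $|P|\le e^{3k}$ on the disc $|z|\le2k^2/n^2$. Remove the stated interval from this disc. By scaling, the harmonic measure $\omega$ of the interval, seen from 0, is an absolute positive constant. If $\mu$ is the maximum of $|P|$ on the interval, subharmonicity gives $0\le\omega\log\mu+3k$. ∎

*Proof of Proposition 6.* We show that a violation of (A.1) forces a correlation of $Q$ with the noise that is too large for a nonnegative $Q$.

*Step 1: normalization.* Let $D=\max_{k\ge1}\sqrt{k!}\,\beta^{-k}M_k$, and suppose that $\ell(1)<D$. If $D=0$, then $\ell$ vanishes on all nonempty words, so $Q=\ell(1)<0$, which is impossible. Thus $D>0$.

Add $D-\ell(1)$ times the constant-term functional to $\ell$, and divide by $D$. The new functional is admissible and has $\ell(1)=1$. It satisfies (A.1), with equality for some $k\le n$. In particular, (A.2) is available. Fix this $k$, together with indices and a point $t^*$ at which $F=F_{i_1\dots i_k}$ has modulus $M_k=\beta^k/\sqrt{k!}$. Put $y=\beta\sqrt H$.

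*Step 2: a large correlation.* Let $P(s)$ be the average of $F((1-s)t^*+st')$ over
$$t'\in\prod_{j=1}^k\Big[\frac{(2j-1)K}{2k+1},\frac{2jK}{2k+1}\Big].$$
By convexity of the simplex, $|P|\le|P(0)|=M_k$ on $[0,1]$. Choose $s$ by Lemma 8. Then $P(s)$ is the average of $F$ over a product of intervals $I_1\times\dots\times I_k$, each of length
$$h=\frac{sK}{2k+1}\in\Big[\frac{kH}6,\frac{kH}2\Big].$$
These intervals are at distance at least $h$ from each other and from $0$ and $K$.

For $t_j\in I_j$, the Markov property gives
$$
\mathbb E\Big[Q\prod_j\xi_{i_j}(t_j)\Big]=\ell\big(A^{-1}\nu\,\mathsf T(t_1)\,\xi_{i_1}\mathsf T(t_2-t_1)\cdots\xi_{i_k}\mathsf T(K-t_k)\mathbf 1\big).
$$
Insert (6) for each of the $k+1$ propagators. The term with no factor $R$ is exactly $F(t)$.

In a term with $j\ge1$ factors $R$, some number $m\ge k-2j$ of the multiplications by $\xi$ are adjacent to no $R$. These become letters $u$. The other factors between the exponentials have norms with product at most $(Ce^{-ch})^j$, by Lemmas 3 and 5. By (A.2), the term is at most
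$$
\frac{\beta^m}{\sqrt{m!}}(Ce^{-ch})^j\le M_k\big(Ck\beta^{-2}e^{-ch}\big)^j .
$$
The sum of these errors is at most
$$M_k\big[(1+Ck\beta^{-2}e^{-ckH/6})^{k+1}-1\big].$$
If $H$ is large in terms of $\beta$, this is below $\tfrac12e^{-C_2k}M_k$ for every $k\ge1$.

Set $Z_j=h^{-1/2}\int_{I_j}\xi_{i_j}(t)\,dt$. Integration over $I_1\times\dots\times I_k$ gives
$$
\Big|\mathbb E\Big[Q\prod_jZ_j\Big]\Big|\ge\tfrac12e^{-C_2k}h^{k/2}\frac{\beta^k}{\sqrt{k!}}\ge(cy)^k. \tag{A.3}
$$

*Step 3: an exponential moment.* Take $H$ so large that $h^{-1/2}\le\lambda_0$. For any choice of signs, $\mathbb E[Qe^{\sum\pm Z_j}]$ is the value of $\ell$ on a product of $2k+1$ propagators placed between $A^{-1}\nu$ and $\mathbf 1$. On each $I_j$ the propagator is some $\mathsf T_\lambda(h)$ with $|\lambda|=h^{-1/2}$. On the remaining intervals $\lambda=0$.

Inserting (6) produces $2^{2k+1}$ terms. In each term, the factors between the exponentials have norms with product at most $C^k$. Write $e^{h\mathcal L_\lambda}=e^{h\kappa(\lambda)}e^{h(\mathcal L+W_\lambda)}$. The scalar factors contribute at most $C^k$.

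Expand the other factors in $W_\lambda$ by Duhamel's formula. We have $W_\lambda\in\mathcal I$ and $\|W_\lambda\|'_\beta\le C\beta h^{-1/2}$. The integration regions for $m$ insertions have total volume at most $(kh)^m/m!$. With $z=C\beta k\sqrt h\le Cyk^{3/2}$, estimate (A.2) gives
$$
\mathbb E\big[Qe^{\sum\pm Z_j}\big]\le C^k\sum_{m\ge0}\frac{z^m}{(m!)^{3/2}}\le C^k\exp\big(\tfrac32z^{2/3}\big).
$$
The last inequality uses $\sum b_m^{3/2}\le(\sum b_m)^{3/2}$ for $b_m\ge0$. Since $Q\ge0$, summing over the signs gives
$$
\mathbb E\big[Qe^{kY}\big]\le e^{kb},\qquad Y=\frac1k\sum_j|Z_j|,\qquad b=C(1+y^{2/3})\ge1. \tag{A.4}
$$

*Step 4: comparison.* By (6) and (A.2), $\mathbb EQ=1+\ell(A^{-1}\nu R(K)\mathbf 1)\le C$. Since $b\ge1$,
$$\Big|\prod_jZ_j\Big|\le Y^k\le b^k\big(1+e^{k(Y-b)}\big).$$
Multiply by $Q\ge0$ and take expectations. Estimates (A.3) and (A.4) give $(cy)^k\le Cb^k$, so $y\le C(1+y^{2/3})$. Thus $y=\beta\sqrt H$ is bounded by a constant that depends only on the noise. This is false for large $H$. ∎

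### A.4. Proof of Theorem 4

By Lemmas 3(a) and 5, we can fix $\beta\le\beta_0$ with $\|A^{-1}-1\|'_\beta\le\frac12$. Put $\Lambda_0=H_0(\beta)$.

Let $b$ be $e^{K\mathcal L}$ or $Ae^{K\mathcal L}$, and suppose that the conclusion fails for $b$. A point outside the relative interior of a finite-dimensional convex set can be properly separated from it [20, Theorem 11.3]. All the series involved have constant term 1. Hence there is a linear functional $q$, depending only on $a^{[n]}$, such that
$$q(b)\le0\le q(S_K(\gamma)),\qquad\gamma\in\Omega_0,$$
and not all of these values are zero.

Define
$$\Psi(a)=\sum_{j\ge0}\frac{(-1)^j}{j!}(\partial^ja)\mathcal L^j.$$
This map does not lower degrees. Since $\partial\mathcal L=1$, the sum for $\Psi(a\mathcal L)$ telescopes to zero. If $\partial a=Ka$, then $\Psi(a)=ae^{-K\mathcal L}$. Put
$$\ell(a)=q\big(\Psi(Aa)e^{K\mathcal L}\big).$$
Then $\ell(A^{-1}a)=q(a)$ whenever $\partial a=Ka$. This applies to $a=S_K(\gamma)$ and, by Lemma 3(d), to $a=b$. Thus $\ell$ is admissible and nonzero.

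Proposition 6 gives $\ell(1)\ge0$. Equality would force every $M_k$, and hence $\ell$, to vanish. We may therefore normalize $\ell(1)=1$. Then
$$
q(Ae^{K\mathcal L})=\ell(e^{K\mathcal L})=1,\qquad q(e^{K\mathcal L})=\ell(A^{-1})\ge1-\|A^{-1}-1\|'_\beta\ge\tfrac12,
$$
where we used (A.2). Either value contradicts $q(b)\le0$. ∎

### A.5. Proof of Theorem 1

Put $n=2p+1$, $\Lambda=9\Lambda_0$ and $\varepsilon=\sqrt\tau$. There are at most $(d+1)^n$ words of degree at most $n$. Theorem 4 and Carathéodory's theorem therefore give (8) with $J\le(d+1)^n$. Below, each implied constant is bounded by a continuous seminorm of the function being propagated, and ultimately of $f_0$, uniformly in $\tau$.

*Local expansion.* For $g\in\mathcal X$ and $w=e_{i_1}\cdots e_{i_k}$, put
$$g\cdot w=\varepsilon^{|w|}V_{i_k}\cdots V_{i_1}g,\qquad g\cdot a=\sum_{|w|\le n}a_w\,g\cdot w.$$
Then $(g\cdot a)\cdot b=g\cdot(ab)+O(\varepsilon^{n+1})$ in $\mathcal X$ for fixed $a,b$.

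Let $\gamma$ be an input on $[0,s]$ with values in $[-1,1]^d$, and let $\Phi^\sigma$ be its flow from time $\tau\sigma$ to time $\tau s$. Then
$$
\Phi^\sigma_\#g=g+\int_\sigma^s\Phi^{\sigma'}_\#\Big[g\cdot\Big(e_0+\sum_i\gamma_i(\sigma')e_i\Big)\Big]d\sigma'.
$$
This is the Liouville equation for compactly supported $g$, and it extends to Schwartz functions by cutoff. Iterate it until the degree exceeds $n$. Push-forwards contract $L^1$, so
$$
\Phi_{\gamma\#}g=g\cdot S_s(\gamma)+O\big(\varepsilon^{n+1}(1+s)^{n+1}\big)\quad\text{in }L^1. \tag{A.5}
$$

*A smooth comparison function.* Write
$$\varepsilon^{-2}g\cdot\mathcal L=\mathsf Lg+\sum_{i\ge1}\varepsilon^i\mathsf L_ig,\qquad f_0\cdot A=\sum_{j=0}^n\varepsilon^j\phi_j.$$
By (S) and Duhamel's formula, we can solve successively in $\mathcal X$
$$
\partial_tg_j=\mathsf Lg_j+\sum_{i=1}^j\mathsf L_ig_{j-i},\qquad g_j(0)=\phi_j,\qquad0\le j\le n.
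$$
The function $g=\sum\varepsilon^jg_j$ is bounded in $\mathcal X$ on $[0,T_f]$. It satisfies $g(0)=f_0\cdot A$ and $\tau\partial_tg=g\cdot\mathcal L+O(\varepsilon^{n+1})$. Differentiating $g(t+\tau\sigma)\cdot e^{(s-\sigma)\mathcal L}$ in $\sigma$ gives
$$
g(t+\tau s)=g(t)\cdot e^{s\mathcal L}+O\big(\varepsilon^{n+1}(1+s)^{n+1}\big)\quad\text{in }\mathcal X. \tag{A.6}
$$

*The closure follows $g$.* By (8), (A.5) and (A.6), $g$ satisfies both (2) and (3) up to $O(\varepsilon^{n+1})$ in $L^1$. The operator in (2) is an $L^1$ contraction, and there are $O(\varepsilon^{-2})$ steps. Hence $\|\tilde f(t)-g(t)\|_{L^1}=O(\varepsilon^{n-1})$.

*The exact PDF follows $g$.* The pair $(\mathbf x(t),\theta(t/\tau))$ is Markov, so its transition operators contract total variation. For a measure-valued series $\mu$, write $g\cdot\mu=\sum_{|w|\le n}(g\cdot w)\otimes\mu_w$. Averaging (A.5) and using (6) and (A.6), we find that the joint law at time $\tau s$ equals
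$$
f_0\cdot(\nu\mathsf T(s))+O\big(\varepsilon^{n+1}(1+s)^{n+1}\big)=g(\tau s)\cdot l+O\big(e^{-cs}+\varepsilon^{n+1}(1+s)^{n+1}\big).
$$
Use this for $s\le s_*=(n/c)|\log\varepsilon|$.

After $s_*$, proceed in steps of duration $\tau s$ with $s\le1$. Up to $O(\varepsilon^{n+1})$, such a step sends $g(t)\cdot l$ to
$$g(t)\cdot(l\mathsf T(s))=g(t)\cdot(e^{s\mathcal L}l)=g(t+\tau s)\cdot l+O(\varepsilon^{n+1}).$$
By contraction, the joint law at any $t\le T_f$ is $g(t)\cdot l+O(\varepsilon^{n-1}+e^{-ct/\tau})$. Integrating out $\theta$ and using $l\mathbf 1=1$ gives the same bound for $f(t)-g(t)$. Since $\varepsilon^{n-1}=\tau^p$, this proves (4). ∎

## Appendix B. Lower Bound on the Lag

For $0<K\le\infty$, define the quadratic form
$$
B_K(P)=2\int_0^KP(s)\int_0^\infty C_\xi(\sigma)P(s-\sigma)\,d\sigma\,ds .
$$

### B.1. Growth of the $L^1$ norm

**Lemma 9.** *If $B_K(P)<0$ for a real polynomial $P$ of degree less than $m$, then (5) has no positive closure with lag $K$ and order $p>2m-1$.*

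*Proof.* Write the solution of (5) as $\mathbf x(t)=e^{t\mathbf J}\mathbf x(0)+\mathbf z(t)$, where $\mathbf J$ is the drift matrix. The component $z_j(t)$ is $\tau^{j-1/2}$ times the coefficient of $e_1e_0^{j-1}$ in $S_{t/\tau}$. A product of signature coefficients is a sum of coefficients of the same total degree. By Lemma 3, the coefficient of $w$ in $\mathbb ES_s$ is $O((1+s)^{|w|/2})$. Thus every moment of $\mathbf z(t)$ is bounded uniformly in $\tau$ and $t\le T_f$. Its characteristic function has uniformly bounded derivatives, and has modulus at least $\frac12$ on a fixed ball $|\zeta|\le2\delta$.

Choose a grid time $t\in[T_f/2,T_f-K\tau]$. Put
$$\varphi(t')=a\tau^{m-1}P\big((t'-t)/\tau\big),\qquad k_j(t')=(-1)^{j-1}\varphi^{(j-1)}(t'),$$
where the fixed number $a>0$ is so small that $|\mathbf k(t)|\le\delta$ for all $\tau\le1$. Along (5), the derivative of $\mathbf k\cdot\mathbf x$ is $\tau^{-1/2}\varphi\,\xi_1$. With $\hat f(\zeta)=\int e^{\mathrm i\zeta\cdot\mathbf X}f\,d\mathbf X$, it follows that
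$$
\hat f(\mathbf k(t');t')=\chi(t')\hat f_0(\mathbf k(0)),\qquad\chi(t')=\mathbb E\exp\Big(\frac{\mathrm i}{\sqrt\tau}\int_0^{t'}\varphi(\sigma)\xi_1(\sigma/\tau)\,d\sigma\Big).
$$
In particular, $|\chi(t)|=|\mathbb Ee^{\mathrm i\mathbf k(t)\cdot\mathbf z(t)}|\ge\frac12$.

Let $g_0$ be a Schwartz probability density with $\hat g_0$ supported in $|\zeta|\le\delta$. Dividing by the characteristic function of $\mathbf z(t)$ in Fourier space, we obtain a complex $f_0$ for which $f(t)=g_0e^{-\mathrm i\mathbf k(t)\cdot\mathbf X}$. These initial data are bounded in the Schwartz space, uniformly in $\tau$. They satisfy
$$
\|f(t)\|_{L^1}=1,\qquad\|f(t+K\tau)\|_{L^1}\ge|\chi(t+K\tau)/\chi(t)|.
$$
A positive, mass-preserving operator also contracts complex $L^1$. A closure of order $p$ would therefore give
$$
|\chi(t+K\tau)/\chi(t)|\le1+O(\tau^p). \tag{B.1}
$$

To compute this ratio, put $\eta=a\tau^{m-1/2}$, $L=(\log\tau)^2$ and $\bar\xi(s)=\xi_1(t/\tau+s)$. Define
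$$Y_0=\eta\int_{-L}^0P\bar\xi\,ds,\qquad Y_1=\eta\int_0^KP\bar\xi\,ds.$$
Then $\chi(t)=\mathbb E[Ue^{\mathrm iY_0}]$ and $\chi(t+K\tau)=\mathbb E[Ue^{\mathrm i(Y_0+Y_1)}]$, where $|U|=1$ and $U$ depends only on the noise before $t/\tau-L$. Since $Y_0,Y_1=O(\eta L^m)$,
$$
\chi(t)=\mathbb EU+o(1),\qquad\chi(t+K\tau)-\chi(t)=\mathbb E\big[U(\mathrm iY_1-Y_0Y_1-\tfrac12Y_1^2)\big]+o(\eta^2).
$$
Uniform ergodicity gives $\mathbb E[UY_1]=O(e^{-cL})$. For $s\ge0$ and $-L\le s'\le s$, it also gives
$$\mathbb E[U\bar\xi(s')\bar\xi(s)]=\mathbb E[U]\,C_\xi(s-s')+O(e^{-cL/2}).$$
Indeed, if $s'\ge-L/2$, the conditional law of the hidden state is that close to $\pi$. Otherwise both sides are $O(e^{-cL/2})$.

The quantity $e^{-cL/2}$ is smaller than every power of $\tau$. Therefore
$$\chi(t+K\tau)/\chi(t)=1-\tfrac12a^2\tau^{2m-1}B_K(P)+o(\tau^{2m-1}),$$
which contradicts (B.1). ∎

### B.2. Proof of Theorem 2

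*Part (i).* Choose $c>0$ with $|C_\xi(s)|\le Ce^{-cs}$. The form $B_\infty$ is continuous on $\mathcal H=L^2(\mathbb R,\min(1,e^{cs})\,ds)$. Since $\Gamma_{11}>0$, the covariance is not almost everywhere zero. Hence there are $\phi_+,\phi_-\in\mathcal H$, supported on the positive and negative half-lines, with a nonzero cross term in $B_\infty$. The function $a\mapsto B_\infty(\phi_++a\phi_-)$ is affine and nonconstant, so $B_\infty$ takes negative values.

The nonnegative functions $\phi_\omega(s)=\sin^2(\omega\sqrt s)/s$, $\omega>0$, span a dense subspace of $\mathcal H$. To see this, use
$$
\int_0^\infty\phi_\omega(s)e^{-\omega^2/z}\,d\omega=\frac{\sqrt{\pi z}}4\,\frac{1-e^{-zs}}s,\qquad0<z<c/2 .
$$
A function $\psi$ orthogonal to every $\phi_\omega$ is orthogonal to $(1-e^{-zs})/s$ by Fubini's theorem. Differentiating in $z$ shows that the two-sided Laplace transform of $\psi\min(1,e^{cs})$ vanishes on an interval. Thus $\psi=0$.

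Fix a finite combination $\phi$ of the $\phi_\omega$ with $B_\infty(\phi)<0$. Replace each $\phi_\omega$ by the polynomial
$$\frac{1-T_j(1-2s/K)}{2s},\qquad j=\lceil\omega\sqrt K\rceil,$$
where $T_j$ is the Chebyshev polynomial. For $K\ge1$, this polynomial is bounded by $\min((\omega+1)^2,1/s)$ on $(0,K]$, and by $\phi_{\omega+1}$ on the negative half-line. It converges pointwise to $\phi_\omega$ as $K\to\infty$.

We obtain polynomials $P_K$ with $\deg P_K+1\le C\sqrt K$ and $P_K\mathbf 1_{s\le K}\to\phi$ in $\mathcal H$. Therefore
$$B_K(P_K)=B_\infty(P_K\mathbf 1_{s\le K})<0\qquad\text{for }K\ge K_0.$$

Any lag $K$ has an integer multiple $K'\in[K_0,K_0+K]$, and composing steps turns a closure with lag $K$ into one with lag $K'$. If $K<c_0p^2$, with $c_0$ small and $p$ large, then $m=\deg P_{K'}+1\le p/2$. Lemma 9 proves (i).

*Part (ii).* Write $P=G+G'$, where $G$ is a polynomial of degree less than $m$. Then $\int_0^\infty e^{-\sigma}P(s-\sigma)\,d\sigma=G(s)$, so
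$$
B_K(P)=C_\xi(0)\Big(2\int_0^KG^2\,ds+G(K)^2-G(0)^2\Big).
$$
In the orthonormal Legendre basis of $L^2(0,K)$, the vectors representing evaluation at $0$ and $K$ have squared norm $m^2/K$ and inner product $(-1)^{m-1}m/K$. Hence
$$\max_G\frac{G(0)^2-G(K)^2}{\int_0^KG^2\,ds}=\frac{m\sqrt{m^2-1}}K.$$
This exceeds 2 under the hypothesis, and Lemma 9 applies. ∎

## Appendix C. Verification of Assumption (S)

In both cases, $\mathcal X$ is the space on which all the norms
$$\|g\|_{M,j}=\sum_{|\alpha|\le M}\int|\partial_{\mathbf X}^\alpha g|\,\varpi_j\,d\mathbf X$$
are finite, for the weight functions $\varpi_j$ specified below. It embeds in the Schwartz space, the operators $V_i$ are continuous on it, and $C_c^\infty$ is dense in it.

Let $\varphi_t$ be the stochastic flow of the diffusion with forward generator $\mathsf L$. For $g\in C_c^\infty$, put $e^{t\mathsf L}g=\mathbb E\varphi_{t\#}g$. A change of variables gives
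$$
\|e^{t\mathsf L}g\|_{M,j}\le\sum_{|\alpha|\le M}\int|\partial_{\mathbf X}^\alpha g|\ \mathbb E\big[\varpi_j(\varphi_t(\mathbf X))\,G_M(t,\mathbf X)\big]\,d\mathbf X,
$$
where $G_M$ is a polynomial in the norms of the derivatives of $\varphi_t$ and of $(\nabla\varphi_t)^{-1}$.

It suffices to bound the expectation by $C\varpi_j(\mathbf X)$, locally uniformly in $t$. The semigroup then extends to $\mathcal X$, and the Kolmogorov identity $e^{t\mathsf L}g-g=\int_0^te^{s\mathsf L}\mathsf Lg\,ds$ gives strong continuity and identifies the generator.

*Bounded derivatives.* Take $\varpi_j=(1+|\mathbf X|^2)^j$, so that $\mathcal X$ is the Schwartz space. All derivatives of positive order of the Itô coefficients are bounded. The standard flow estimates [21] bound every moment of $G_M$ and of $\varpi_j(\varphi_t(\mathbf X))/\varpi_j(\mathbf X)$, uniformly in $\mathbf X$. The Cauchy-Schwarz inequality gives the required bound.

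*FHN neuron.* Put $E=a_0X_1^2+X_2^2$. For the drift (9), the cross terms cancel and
$$
\mathbf v_0\cdot\nabla E\le C-\tfrac13a_0X_1^4-a_0a_2X_2^2 .
$$
In particular, bounded inputs cause no blow-up. Take $\varpi_j=(1+E)^je^{\delta E}$, with $\delta>0$ so small that $4\Gamma_{11}\sigma^2\delta\le a_0a_2$. The backward generator then satisfies
$$\mathsf L^*\varpi_j\le\big(C_j-\tfrac13\delta a_0X_1^4\big)\varpi_j .$$

The noise is additive, and the derivatives of $\mathbf v_0$ of positive order are $O(1+X_1^2)$. Gronwall's inequality gives
$$G_M\le C\exp\Big(C_M\int_0^t\big(1+x_1(s)^2\big)\,ds\Big)$$
along the trajectory. Since the quartic term dominates,
$$\mathsf L^*\varpi_j+C_M(1+X_1^2)\varpi_j\le C_{M,j}\varpi_j.$$
Itô's formula, with localization, now gives the required bound. Decreasing $\delta$ if necessary places any prescribed nondegenerate Gaussian density in $\mathcal X$. ∎
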